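# Error correction in supertagging: The companionship principle is (almost) a bias term

Claude

*Autonomous unpublished manuscript*

## Abstract

A semantic supertagger becomes much more accurate when it must predict, for each label, as many roots as substitution sites. We ask how much of this improvement is out of reach of an unconstrained tagger with a well-chosen bias. We prove three results:

1. For locally dependent weights, the constraint saves a bounded number of words in expectation, whatever the sentence length. Uniform convergence can only give a bound of order $\sqrt n$.
2. For every supertag inventory, two arithmetic invariants determine the worst-case saving, up to a factor polynomial in the number of supertags.
3. For independent words, if the best biased tagger has exact match accuracy $p$, the constrained one has at most $p\sum_{j<r}\ln^j(1/p)/j!$, where $r$ is the number of distinct gold polarities. This bound is attained.

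## 1 Introduction

Supertagging assigns to each word a description of its local structure (Bangalore and Joshi, 1999). In the semantic parser of Petit, Corro and Yvon (2023), a supertag lists the arguments that a concept expects and the roles that it fills. Supertags are predicted under the *companionship principle* (CP), which requires the two lists to match over the sentence. The prediction problem is NP-hard, but solving it pays off. On the hardest generalization case of COGS (Kim and Linzen, 2020), the CP raises sentence-level supertagging accuracy from 9.0% to 75.0%.

Two mechanisms could produce such a gain. The CP may act as a *checksum*, repairing errors wherever they happen to fall. It may also act as a *recalibration*, cancelling a systematic preference of the network, such as `theme` over `agent`. A bias term can reproduce the second effect.

In this work, we determine how large the first effect can be, by comparing the constrained decoder with the best unconstrained decoder whose bias is fixed in advance. Standard generalization arguments do not settle this. Words are neither identically distributed nor independent, and the decoder is an integer program whose relaxation need not be tight.

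We make four contributions:

- we show that Lagrange multipliers computed on one independent, unlabeled sentence reproduce every expected word-level loss of the constrained decoder, up to a total error that does not grow with length (Theorem 1);
- we give a lower bound of the same form for every inventory (Theorem 2);
- for independent words and known counts of $m$ tags, we reduce the constant to $m-1$, which is asymptotically optimal (Theorem 3);
- we determine the largest possible gain in exact match for independent words (Theorem 4).

**Notations.** We let $[n]=\{1,\dots,n\}$. Vector inequalities, minima $\wedge$ and maxima $\vee$ are taken coordinatewise. Concept instances are assumed given, and we call them words.

## 2 Supertagging with and without constraints

### 2.1 Decoders

Let $L$ be a set of labels and $S$ an inventory of $m$ supertags. The **polarity** $v_s\in\mathbb Z^L$ of a supertag $s$ counts, for each label, its roots minus its substitution sites. A sequence $y\in S^n$ satisfies the CP, or is **balanced**, if $\sum_i v_{y_i}=0$.

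We assume that each supertag occurs in some balanced sequence. Let $k\le m-1$ be the dimension of the affine hull of the polarities, and assume $k\ge1$.

**Constrained decoding.** The network outputs a weight matrix $\phi\in\mathbb R^{n\times S}$. The constrained decoder returns the balanced sequence $\hat y$ that maximizes $\sum_i\phi_{i,y_i}$.

**Local decoding.** An **offset** is a vector $u\in\mathbb R^L$. Let
$$A_i(u)=\arg\max_{s\in S}\ \big(\phi_{i,s}+\langle u,v_s\rangle\big).$$
The local decoder returns the first element $y^u_i$ of $A_i(u)$, for a fixed order on $S$. Word $i$ is **tied** at $u$ if $|A_i(u)|>1$. Offsets leave the total weight of a balanced sequence unchanged, so $\hat y$ is immune to any miscalibration of this form.

**Relaxation.** The linear relaxation replaces each $y_i$ by a probability vector $z_i$, subject to $\sum_{i,s}z_{i,s}v_s=0$. Its dual minimizes
$$\Psi(u)=\sum_i\max_s\big(\phi_{i,s}+\langle u,v_s\rangle\big).$$
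Let $u^*(\phi)$ be the minimizer of smallest norm. By complementary slackness, in any optimal $z$ the row $z_i$ is supported on $A_i(u^*(\phi))$.

**Genericity.** We call $\phi$ **generic** if the integer program and its relaxation each have a unique optimum, and no offset ties more than $k$ words.

These conditions hold outside finitely many hyperplanes. For the last one, $k+1$ ties involve $k+1$ differences of polarities, and a linear dependence among these imposes a nontrivial equation on $\phi$. Arbitrarily small independent continuous noise therefore makes any weights generic.

### 2.2 Random weights

A **model** is a random pair $(g,\phi)$, where $g$ is a balanced gold sequence of length $n$ and $\phi$ is almost surely generic. We write $\mathrm{err}(y)=|\{i:y_i\ne g_i\}|$.

A model has **range** $d$ if there is a nonnegative integer random variable $D$ with $\mathbb E D\le d$ and the following property. For each $i$, the model can be coupled with a matrix $\phi^i$ such that:

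1. $\phi^i$ has the law of $\phi$ and is independent of $(g_i,\phi_i)$;
2. given $\phi$, the number of rows in which $\phi^i$ differs from $\phi$ is stochastically dominated by $D$.

Informally, one can forget a word by redrawing about $d$ rows. If the words form independent blocks of size at most $d$, the model has range $d$: redraw the block of $i$. Section 6 gives other examples. We assume no smoothness, margin condition or calibration.

## 3 Word-level accuracy

### 3.1 Circuits

A **move** is a pair $e=(s,t)$ of distinct supertags, with vector $w_e=v_t-v_s$. There are $M=m(m-1)$ moves. For a vector $x$ indexed by moves, put $W(x)=\sum_e x_ew_e$.

A **circuit** is a nonzero vector $c\ge0$ with $W(c)=0$ and inclusion-minimal support, scaled to have coprime integer entries. It is an elementary combination of errors that the CP cannot detect. We use two standard facts:

- Circuits generate the cone $\{x\ge0:W(x)=0\}$, since they span its extreme rays.
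- Every solution of $W(x)=0$ supported within the support of a circuit $c$ is a real multiple of $c$. Otherwise, adding a suitable multiple of $x$ to $c$ would shrink its support. In particular, a circuit uses at most $k+1\le m$ moves.

Write $c_{\min}$ and $c_{\max}$ for the smallest and largest nonzero entries of $c$. Our two invariants are
$$\kappa=\max_c\|c\|_1,\qquad \rho=\max_c\frac{\|c\|_1}{c_{\min}}.$$
A cycle through $k+1$ affinely independent polarities is a circuit, so $k+1\le\rho\le\kappa$.

Let $P$ be the convex hull of the move vectors. It is symmetric, and it contains the difference of any two convex combinations of polarities.

**Lemma 1.** *Let $x\ge0$ and $\tau\ge 0$ satisfy $W(x)\in\tau P$.*

*(a) If no circuit is supported within the support of $x$, then $\|x\|_1\le\tau\rho$.*

*(b) If no circuit satisfies $c\le x$, then $\|x\|_1\le M\kappa+\tau\rho$.*

*Proof.* (a) Choose $\alpha\ge0$ with $\|\alpha\|_1\le\tau$ and $W(x+\alpha)=0$. Write $x+\alpha=\sum_j\lambda_jc^j$ with circuits $c^j$ and $\lambda_j>0$. Each $c^j$ uses a move $e_j$ outside the support of $x$. Hence
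$$\|x\|_1\le\sum_j\lambda_j\|c^j\|_1\le\rho\sum_j\lambda_jc^j_{e_j}\le\rho\|\alpha\|_1.$$

(b) While some circuit is supported within the current support, subtract its largest multiple that keeps the vector nonnegative. The coefficient is less than 1 by assumption. Each step preserves $W$, removes less than $\kappa$ from the norm and cancels a coordinate. After at most $M$ steps, (a) applies. ∎

### 3.2 Upper bound

Call word $i$ **$\tau$-fragile** in $\phi$ if there is a matrix $\phi'$, differing from $\phi$ in at most $\tau$ rows, such that $y_i^{u^*(\phi')}\ne\hat y_i$. Both predictions use the weights $\phi$, and only the offset comes from $\phi'$. Each word may choose its own $\phi'$. Even so, few words are fragile.

**Lemma 2.** *A generic matrix has at most $m^2(2\kappa+\tau\rho)$ words that are $\tau$-fragile.*

*Proof.* Let $u=u^*(\phi)$ and $y=y^u$. Let $z$ be the optimum of the relaxation and $T$ the set of words tied at $u$. Then $|T|\le k$, and $z_i$ is concentrated on $y_i$ for $i\notin T$.

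*Step 1: $\hat y$ is close to $y$.* For each move $(s,t)$, let $x_{(s,t)}$ count the words with $\hat y_i=s$ and $y_i=t$. Both $\hat y$ and $z$ are balanced, so $W(x)=\sum_iv_{y_i}\in kP$.

Suppose a circuit satisfies $c\le x$. For each $e$, switch $c_e$ of the corresponding words from $\hat y_i$ to $y_i$. This gives another balanced sequence. No switch decreases the weight with offset $u$, and offsets cancel on balanced sequences. This contradicts the uniqueness of $\hat y$. By Lemma 1(b), $y$ and $\hat y$ differ on at most $M\kappa+k\rho$ words.

*Step 2: one modified offset affects few words.* Let $\phi'$ differ from $\phi$ in at most $\tau$ rows, and put $u'=u^*(\phi')$. Take an optimum of the relaxation for $\phi'$, and replace each modified row by the point mass on $y_i^{u'}$. The result $z'$ has total polarity in $\tau P$. Each $z'_i$ is supported on $A_i(u')$, computed with $\phi$.

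For each $i$, transform $z_i$ into $z'_i$ by moving mass from tags with $z_{i,s}>z'_{i,s}$ to tags with $z'_{i,t}>z_{i,t}$. Let $x'_e$ be the total mass moved along $e$. Then $W(x')\in\tau P$.

Suppose a circuit $c$ is supported within the support of $x'$. For each of its moves $e$, choose a word that uses $e$, and shift mass $\varepsilon c_e$ along $e$ in that row of $z$. For small $\varepsilon>0$ the result is feasible. It differs from $z$, because sources and targets are disjoint within a row. Its weight is at least that of $z$, because every target lies in $A_i(u')$. This contradicts the uniqueness of $z$.

Lemma 1(a) gives $\|x'\|_1\le\tau\rho$. A word $i\notin T$ with $y_i\notin A_i(u')$ contributes 1 to this norm, and at most $k$ words are tied at $u'$. Therefore
$$|\{i\notin T: A_i(u')\ne\{y_i\}\}|\le k+\tau\rho. \tag{1}$$

*Step 3: all modified offsets together affect few words.* For a move $e=(s,t)$, let
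$$E_e(u')=\{i\notin T:\ y_i=s,\ \ \phi_{i,s}-\phi_{i,t}\le\langle u',w_e\rangle\}.$$
By (1), this set has at most $k+\tau\rho$ elements. It depends on $u'$ only through the threshold $\langle u',w_e\rangle$. For fixed $e$, the sets arising from all choices of $\phi'$ are thus nested, and their union obeys the same bound.

A fragile word lies in $T$, satisfies $y_i\ne\hat y_i$, or lies in one of these $M$ unions. The number of fragile words is therefore at most
$$k+(M\kappa+k\rho)+M(k+\tau\rho).$$
We conclude using $M\le m^2$ and $k+k\rho+Mk\le(1+k+M)\kappa\le m^2\kappa$. ∎

**Theorem 1.** *Consider a model of range $d$. Let $U=u^*(\tilde\phi)$, where $\tilde\phi$ is a copy of $\phi$ independent of $(g,\phi)$. For all measurable losses $\ell_i$ with values in $[0,1]$,*
$$\Big|\,\mathbb E\sum_i\ell_i(g_i,\phi_i,\hat y_i)-\mathbb E\sum_i\ell_i(g_i,\phi_i,y_i^U)\Big|\le m^2(2\kappa+d\rho).$$
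*In particular, some fixed offset $u$ satisfies*
$$\mathbb E\,\mathrm{err}(y^u)\le\mathbb E\,\mathrm{err}(\hat y)+m^2(2\kappa+d\rho).$$

*Proof.* Put $U_i=u^*(\phi^i)$. The triples $(g_i,\phi_i,U_i)$ and $(g_i,\phi_i,U)$ have the same law. We may therefore replace $U$ by $U_i$ in the $i$-th term, which bounds the left-hand side by $\sum_i\Pr(y_i^{U_i}\ne\hat y_i)$.

Let $\tau_i$ be the least $\tau$ for which $i$ is $\tau$-fragile, or $\infty$ if there is none. Fragility is a semialgebraic condition on $\phi$, so $\tau_i$ is a measurable function of $\phi$. If $y_i^{U_i}\ne\hat y_i$, then $\phi^i$ differs from $\phi$ in at least $\tau_i$ rows.

Take $D$ independent of $\phi$. The definition of range gives
$$\sum_i\Pr(y_i^{U_i}\ne\hat y_i)\le\sum_i\Pr(D\ge\tau_i)=\mathbb E\,|\{i: i\text{ is }D\text{-fragile}\}|.$$
By Lemma 2, this is at most $m^2(2\kappa+d\rho)$. The last statement follows by averaging over $U$. ∎

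The theorem covers every entry of the expected confusion matrix. Its proof does not use that $g$ is balanced, provided some balanced sequence of length $n$ exists.

### 3.3 Lower bound

For an integer $d\ge1$, define the **worst-case gain** of the CP as
$$G(S,d)=\sup\Big(\inf_u\mathbb E\,\mathrm{err}(y^u)-\mathbb E\,\mathrm{err}(\hat y)\Big),$$
where the supremum is over all lengths and all models of range $d$. Both terms of Theorem 1 are needed for every inventory.

**Theorem 2.** *For every inventory $S$ and every $d\ge1$,*
$$\frac{\kappa+d\rho}{39\,m}\ \le\ G(S,d)\ \le\ 2m^2(\kappa+d\rho).$$

*Proof.* The upper bound follows from Theorem 1. The lower bound combines three constructions, which share the following conventions:

- Each word has two permitted tags, one of which is gold. Other tags have weights so negative that $\hat y$ never uses them.
- A word that permits the tags of a move $(s,t)$ gives weight 0 to $s$. We call the weight of $t$ its *margin*.
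- We complete the gold sequence to a balanced one with words that permit only their gold tag.
- For genericity, we add independent noise, uniform on $[-\eta,\eta]$ with $\eta\le1/10$, to every weight.

*Construction 1: $G\ge\kappa/m-1$.* Take a circuit $c$ of norm $\kappa$. For each of its moves $(s,t)$, create $c_{\max}-1$ words with gold tag $s$ and margin 1.

In a balanced sequence of permitted tags, the numbers of switched words form an integer multiple of $c$. Only the zero multiple is available, so $\hat y=g$. For any offset, $\sum_ec_e\langle u,w_e\rangle=0$, so some move of $c$ has $\langle u,w_e\rangle\ge0$. The local decoder errs on all words of that move, and there are $c_{\max}-1\ge\kappa/m-1$ of them.

*Construction 2: $G\ge1/2$.* Let $r=k+1$, and choose tags $s_1,\dots,s_r$ with affinely independent polarities, indexed cyclically. Fix $\Lambda>0$ and an integer $N\ge\Lambda$. For each move $(s_a,s_{a+1})$, create $N$ words with gold tag $s_a$ and margins $\Lambda/r-\xi$, where the $\xi$ are independent and uniform on $[0,N]$.

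First ignore the noise. Under an offset $u$, a word of group $a$ is wrong whenever
$$\xi<\theta_a:=\Lambda/r+\langle u,v_{s_{a+1}}-v_{s_a}\rangle.$$
Since $\sum_a\theta_a=\Lambda\le N$, the local decoder makes at least $\Lambda$ errors in expectation. With noise, the same argument gives $\Lambda-2r\eta$. The noiseless constrained optimum is almost surely unique, so we may let $\eta\to0$.

A balanced sequence switches the same number of words in each group. The optimum switches $J$ per group, where $J\ge j$ exactly when the $j$-th smallest values of $\xi$ in the $r$ groups sum to less than $\Lambda$.

As $N\to\infty$, this sum converges in law to a sum of $rj$ independent unit exponentials. Hence $\Pr(J\ge j)\to\Pr(X\ge rj)$, where $X$ is Poisson with mean $\Lambda$. Since $\Pr(J\ge j)\le\Lambda^j/j!$, dominated convergence gives $\mathbb E\,\mathrm{err}(\hat y)\to r\,\mathbb E\lfloor X/r\rfloor$. Thus
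$$G\ge\mathbb E[X\bmod r]. \tag{2}$$
Letting $\Lambda\to\infty$ gives $G\ge(r-1)/2\ge1/2$. Together with Construction 1, this yields $G\ge\kappa/(3m)$.

*Construction 3: the term $d\rho$.* Take a circuit $c$ attaining $\rho$. If $d<12c_{\min}$, then $d\rho<12\kappa$ and we are done. Otherwise put
$$\nu=\Big\lfloor\frac{d-4}{2c_{\min}}\Big\rfloor\ge\frac d{4c_{\min}}.$$
As $\rho\ge2$, the circuit has distinct moves $e^-$ and $e^+$ with entries $c_{\min}$ and $c_{\max}$.

Draw independent fair signs $\epsilon_1,\dots,\epsilon_N$, with sum $Z$. Each move $e=(s,t)$ of $c$ receives a pool of words, half with gold tag $s$ and half with gold tag $t$:

- The pool of $e^-$ has $2\nu c_{\min}$ words for each $j\in[N]$, half with each gold tag. They all have margin $\epsilon_jB$, for a very large $B$.
- The pool of $e^+$ has four words for each $j$, two with each gold tag. If $\epsilon_j=1$, the words with gold tag $t$ have margin 0, and the other two have margins $1$ and $-1$. If $\epsilon_j=-1$, the roles of the two gold tags are exchanged.
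- Every other pool has $2N\nu c_e$ words of margin 0.

Each sign affects $2\nu c_{\min}+4\le d$ words, so the model has range $d$. Within a pool, words can be paired so that partners have different gold tags and identically distributed weights. Every fixed offset therefore errs on at least half of the pool words in expectation.

Now consider a balanced sequence of permitted tags. Let $x_e$ be the number of words tagged $t$ in pool $e$, minus half the size of that pool. Then $W(x)=0$, so $x$ is a multiple of $c$.

Suppose $\nu c_{\max}|Z|\le N$. It is then feasible to follow all the signs in pool $e^-$, and $\hat y$ does so because $B$ is large. This forces $x=\nu Zc$. In each remaining pool, $\hat y$ gives tag $t$ to the required number of words with the largest noisy margins.

Given the signs, the expected error rate is one half in every pool other than $e^+$. It is also one half among the words of margin $\pm1$ in pool $e^+$. By symmetry, each of the $2N$ words of margin 0 in that pool receives $t$ with probability $\frac12+\gamma$, where $\gamma=\nu c_{\max}Z/(2N)$. Exactly $N+Z$ of them have gold tag $t$, so their expected number of errors is
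$$(N+Z)(\tfrac12-\gamma)+(N-Z)(\tfrac12+\gamma)=N-\nu c_{\max}Z^2/N.$$

We have $\mathbb EZ^2=N$. The excluded event has probability exponentially small in $N$, and the sentence has $O(N)$ words. Letting $N\to\infty$ gives $G\ge\nu c_{\max}\ge d\rho/(4m)$. Hence $\kappa+d\rho\le7mG$ in this case. ∎

### 3.4 Known tag counts

Suppose the $m$ polarities are affinely independent. The CP then prescribes the number $h_s>0$ of occurrences of each tag $s$. Offsets realize every bias vector $b\in\mathbb R^S$, up to an additive constant. In these coordinates,
$$\Psi(b)=\sum_i\max_s(\phi_{i,s}+b_s)-\langle h,b\rangle.$$
This function is convex and invariant under adding constants. It is also submodular, meaning that $\Psi(b\wedge b')+\Psi(b\vee b')\le\Psi(b)+\Psi(b')$.

Fix a tag $o$. The minimizers with $b_o=0$ form a compact set closed under $\wedge$. They have a least element $b^*(\phi)$, which we use in place of $u^*(\phi)$.

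**Theorem 3.** *If the polarities are affinely independent and the pairs $(g_i,\phi_i)$ are independent, Theorem 1 holds with $b^*$ and with right-hand side $m-1$. Some such models have gain $(1-o(1))m$ as $m\to\infty$.*

*Proof.* Let $\sigma(b)=\sum_s(b_s-b_o)$. Up to constants, $b=b^*(\phi)$ is the unique lexicographic minimizer of the pair $(\Psi,\sigma)$. All comparisons of pairs below are lexicographic.

Let $i$ be a word that is not tied at $b$, with best tag $t$. The relaxation is a transportation problem and hence integral, so $\hat y_i=t$. Change row $i$ arbitrarily to obtain $\phi'$. Let $b'$ be $b^*(\phi')$, shifted so that $b'_t=b_t$. We claim that $b'\le b$.

Let $\Psi_0$ be $\Psi$ without the term of word $i$. The convex function $x\mapsto\Psi_0(x)+\phi_{i,t}+x_t$ agrees with $\Psi$ near $b$. Paired with $\sigma$, it has a local minimum at $b$, which is global by convexity. Since $(b\vee b')_t=b_t$, we obtain
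$$(\Psi_0,\sigma)(b\vee b')\ge(\Psi_0,\sigma)(b).$$
Submodularity of $\Psi_0$ and linearity of $\sigma$ then give
$$(\Psi_0,\sigma)(b\wedge b')\le(\Psi_0,\sigma)(b').$$
The term $\max_s(\phi'_{i,s}+x_s)$ is nondecreasing in $x$, so adding it to $\Psi_0$ preserves this inequality. By uniqueness for $\phi'$, the vectors $b\wedge b'$ and $b'$ differ by a constant. They agree at $t$, which proves the claim.

It follows that $t$ remains the unique best tag of the original row $\phi_i$ under $b'$. In the proof of Theorem 1, obtain $\phi^i$ by redrawing row $i$. Only words tied at $b$ can then produce a disagreement, and there are at most $k=m-1$ of them.

For the lower bound, use (2) with $r=m$ and $\Lambda=m-m^{2/3}$. By Chebyshev's inequality, $m-2m^{2/3}<X<m$ with probability tending to 1. ∎

The upper bound holds, with the same proof, for any prescribed positive integer counts $h_s$ summing to $n$, whether or not they match the gold counts.

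## 4 Sentence-level accuracy

Saving a few words can still change exact match considerably. In this section the gold sequence $g$ is fixed and the rows of $\phi$ are independent. We drop genericity and count ties as failures.

Let $q$ be the probability that $g$ is the unique best balanced sequence. We compare it with
$$p=\sup_{b\in\mathbb R^S}\Pr\big(\phi_{i,g_i}+b_{g_i}>\phi_{i,t}+b_t\ \text{ for all }i\text{ and all }t\ne g_i\big).$$
One bias per supertag is needed here, because Construction 1 can give $q=1$ while every offset fails. Define
$$F_r(p)=p\sum_{j=0}^{r-1}\frac{\ln^j(1/p)}{j!},\qquad F_r(0)=0.$$
This is the probability that a product of $r$ independent uniform variables on $[0,1]$ is less than $p$.

**A volume formula.** The next lemma is a form of Scurfield's (1996, 1998) correspondence between forced-choice accuracy and volume under an ROC surface, and we do not claim it as new. We include a proof without regularity assumptions, using random thresholds in the manner of Kempe, Kleinberg and Tardos (2003).

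Call $K\subseteq\mathbb Q^r$ **$a$-monotone** if $x'\in K$ whenever $x\in K$ and $x'_a-x'_j\ge x_a-x_j$ for all $j$. Such a set is closed under adding constants. It is also closed under $\wedge$: compare the minimum of two points with the one whose $a$-th coordinate is smaller.

**Lemma 3.** *Let $K_1,\dots,K_r$ be independent random sets, where $K_a$ is $a$-monotone, and let $f_a(x)=\Pr(x\in K_a)$. If $\zeta_1,\dots,\zeta_r$ are independent and uniform on $[0,1]$, then*
$$\Pr\Big(\bigcap_aK_a\ne\emptyset\Big)=\Pr\big(\exists x\ \forall a:\ \zeta_a<f_a(x)\big).$$

*Proof.* Fix a set $C\subseteq\mathbb Q^r$ closed under $\wedge$ and under adding constants. Then $K_a$ meets $C$ exactly when it meets $C_0=\{x\in C:x_a=0\}$. For $x,x'\in C_0$, either of the events $x\in K_a$ and $x'\in K_a$ implies $x\wedge x'\in K_a$. These events thus form a countable directed family, and
$$\Pr(K_a\cap C\ne\emptyset)=\sup_{x\in C_0}f_a(x),$$
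with $\sup\emptyset=0$.

The set $\tilde K_a=\{x:\zeta_a<f_a(x)\}$ is also $a$-monotone, with the same function $f_a$. It therefore meets $C$ with the same probability. Replace the $K_a$ by the $\tilde K_a$ one at a time, conditioning on the other sets and taking their intersection as $C$. ∎

**Theorem 4.** *Let $g$ be balanced, with $r$ distinct polarities. Then $q\le F_r(p)$. Conversely, for every such $g$ with $r\ge2$ and every $p\in(0,1]$, some weights with independent rows attain equality.*

*Proof.* Number the gold polarities from 1 to $r$. Let $I_a$ be the set of words, and $S_a$ the set of supertags, with polarity number $a$. Define
$$\delta_{aj}=\min\{\phi_{i,g_i}-\phi_{i,t}:\ i\in I_a,\ t\in S_j\setminus\{g_i\}\},$$
$$K_a=\{x\in\mathbb Q^r:\ x_j-x_a<\delta_{aj}\text{ for all }j\in[r]\},$$
with $\min\emptyset=\infty$. The $K_a$ are independent, and $K_a$ is $a$-monotone.

Suppose $g$ is the unique best balanced sequence. Take any simple cycle on $[r]$, possibly a loop. For each of its arcs $(a,j)$, perform a retagging that attains $\delta_{aj}$. The retagged words are distinct and the multiset of polarities is preserved, so we obtain another balanced sequence. Every cycle therefore has positive $\delta$-length.

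This remains true after subtracting a small $\varepsilon>0$ from each arc. Shortest-path potentials then satisfy $x_j-x_a\le\delta_{aj}-\varepsilon$, and a nearby rational point lies in $\bigcap_aK_a$.

Next, fix $x$. Give bias $x_j$ to the tags of $S_j$, and let all other biases tend to $-\infty$. This shows that $\prod_af_a(x)\le p$. Lemma 3 now yields
$$q\le\Pr\Big(\prod_a\zeta_a<p\Big)=F_r(p).$$

For the converse, number the polarities in increasing order along a linear form that separates them. Choose one word $i_a\in I_a$ for each $a$, with gold tag $s_a$, indexed cyclically. Let $\Lambda=\ln(1/p)$, and let $\xi_1,\dots,\xi_r$ be independent unit exponentials.

Give every gold tag weight 0, set $\phi_{i_a,s_{a+1}}=\Lambda/r-\xi_a$, and set all other weights to $-\Lambda-1$. Any sequence using one of these last weights has negative total weight.

The first $r-1$ moves $(s_a,s_{a+1})$ increase the linear form, and the last one cancels their sum. A balanced sequence that uses only these moves therefore uses none or all of them. Hence $q=\Pr(\sum_a\xi_a>\Lambda)=F_r(p)$.

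Under a bias $b$, local decoding succeeds with probability at most
$$\prod_a\exp\big(-\Lambda/r-b_{s_{a+1}}+b_{s_a}\big)=p,$$
with equality at $b=0$. ∎

**Long sentences.** If every bias leaves at least $\lambda$ errors in expectation, independence gives $p\le e^{-\lambda}$. Thus
$$q\le\Pr\big(\mathrm{Poisson}(\lambda)\le r-1\big).$$
This is the success rate of an oracle that faces a Poisson number of errors and may repair $r-1$ of them. If the per-word error rate stays bounded away from zero under all biases, exact match decays exponentially with length despite the CP.

**Stronger constraints.** One could also require that the supertags admit a connected or an acyclic graph. Semantic supertags carry no word order, so these conditions depend only on their multiset. The upper bound of Theorem 4 holds for every constraint of that kind satisfied by $g$, with $r$ now the number of distinct gold supertags. Indeed, if each $S_a$ is a single tag, every cycle in the proof produces a permutation of $g$.

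## 5 Related work

**Constraints in structured prediction.** The CP takes its name from Bonfante, Guillaume and Morey (2009), and is a relative of count invariance in categorial grammar (van Benthem, 1991). Wang et al. (2023) relate the benefit of constrained inference to how often the base model violates the constraint. Their comparison is with the unadjusted model, so it includes the recalibration effect.

**Known label counts.** For balanced binary words, Zhou, Jiang and Bruck (2012) show that the balancing threshold makes at most twice as many errors as the best threshold. This bounds the harm that the constraint can do, whereas we bound its benefit. Shin et al. (2024) impose label counts by optimal transport, prove invariance under label shift, and propose a reweighted local classifier as a substitute. Theorem 3 shows that reusing the dual solution changes expected accuracy by at most $(m-1)/n$, with no assumption of calibration or label shift.

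**Reusing dual solutions.** Hsu et al. (2016) study equilibrium prices transferred between i.i.d. markets. They bound ties by genericity and use uniform convergence to control deviations at the square-root scale. For i.i.d. convex programs, leave-one-out arguments give bounds in expectation of the order of the dimension (Calafiore and Campi, 2005). Campi and Garatti (2008) obtain an exact binomial tail in that setting, which resembles our Poisson bound. Those arguments use identically distributed samples. Theorem 1 allows different distributions, dependence and an integer program, and we know of no earlier length-independent bound in this generality.

**Proof techniques.** Resampling a coordinate is standard in stability analysis (Bousquet and Elisseeff, 2002). Lemma 1 and the first two steps of Lemma 2 follow the proximity method of Cook et al. (1986). The invariants $\kappa$ and $\rho$ are variants of circuit imbalance measures (Ekbatani, Natura and Végh, 2022). The lattice argument in Theorem 3 follows Topkis (1978).

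## 6 Examples

**Windowed encoders.** Fix a sentence template and draw its lexical items independently. Suppose each row of weights depends only on items within distance $w$, plus independent noise. Redrawing the window of word $i$ and its noise changes at most $4w+1$ rows, so the model has range $4w+1$.

**Hidden Markov weights.** Fix $g$, and let the rows be emitted independently given a finite Markov chain, possibly inhomogeneous. Suppose all initial and transition probabilities are at least $\beta>0$. Backward transition probabilities are then at least $\beta^2$.

To construct $\phi^i$, start a second chain from an independent state at position $i$. Run it in each direction until it meets the first chain, and copy states and rows from there on. Whatever the first path, each step produces a meeting with probability at least $\beta^2$. The model thus has range $2/\beta^2$, although dependence extends over the whole sentence.

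**Why uniform convergence is insufficient.** Take two tags of polarities $\pm1$, and i.i.d. continuous margins that ignore the gold tags. Every fixed offset makes $n/2$ errors in expectation, and so does $\hat y$. The best offset in hindsight saves order $\sqrt n$ errors, the maximum of a random bridge. No deviation bound that holds uniformly over offsets can therefore give Theorem 1.

**Size of the constant.** If each supertag has at most $\Delta$ roots and sites in total, Cramer's rule and Hadamard's inequality give $\kappa\le(k+1)(2\Delta)^k$.

Exponential growth already occurs for $\Delta=2$. For each label $l\in[k]$, take three supertags with polarities $-\mathbf e_l$, $\mathbf e_l$ and $2\mathbf e_l$, where $\mathbf e_l$ is a unit vector. The relation
$$\mathbf e_1+\sum_{l<k}2^{l-1}(2\mathbf e_{l+1}-\mathbf e_l)+2^{k-1}(-\mathbf e_k)=0$$
is a circuit of norm $2^k$ with smallest entry 1. Theorem 2 gives $G(S,d)\ge d\,2^k/(117k)$.

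**The COGS figures.** At $p=0.09$, the values of $F_2$, $F_3$ and $F_4$ are about 0.31, 0.57 and 0.78. With independent words, a rise from 9% to 75% that owes nothing to recalibration requires four distinct gold polarities, and four suffice. The example analysed by Petit et al. (2023) has more than four. Their figures are therefore compatible with either mechanism, and a baseline with tuned biases would help to separate the two.

## 7 Conclusion

We compared the companionship principle with the best fixed recalibration of a supertagger. Under local dependence, its advantage is a bounded number of words, equal in the worst case to $\kappa+d\rho$ up to factors polynomial in the inventory size. With independent words, its largest possible effect on exact match is the curve $F_r$. Under these assumptions, a word-level gain that grows with sentence length can also be obtained, up to a constant, from a bias term.

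## Limitations

We ran no experiments, and we do not show that a trained BiLSTM has small range. The constant in Theorem 1 can exceed the length of a COGS sentence, and the two sides of Theorem 2 differ by a factor of order $m^3$.

The competing offset depends on the test distribution, while the CP adapts without knowing it. Local decoding also need not return a balanced sequence.

Finally, our upper bounds cover the weights of Petit et al. (2023), which are sums of a root score and a site score. Our extremal constructions use unrestricted supertag weights.
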